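# A Hierarchy of Sum of Squares Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Squaring a circuit with negative parameters gives a tractable probabilistic model, and adding several squares gives a more expressive one. Loconte, Mengel, and Vergari (2025) proved that sums of squares can be exponentially smaller than both structured monotonic circuits and *single* squared circuits. We show that an exponential gain recurs with *every* additional square. First, for each $k$ we construct a function of $d$ Boolean variables that is a sum of $k+1$ compatible squares of size $(k+1)^{O(1)}d$, while structured monotonic circuits and sums of $k$ compatible squares need size $2^{\Omega(d/\log^7(k+1))}$. For fixed $k$, this separates size $O(d)$ from size $2^{\Omega(d)}$. Second, for fixed $k$ we obtain the same separation when the $k$ squares may be incompatible and need only approximate the function within a prescribed constant factor. Finally, we deduce that real, complex, quaternionic and higher hypercomplex squared circuits form a strict exponential hierarchy. The proofs rest on a theorem that turns a sum of $k$ squares of low-rank matrices into a sum of $k$ squares of polynomials.

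## 1 Introduction

Probabilistic circuits (PCs) represent distributions by computational graphs that support exact marginalization. The cost of inference grows with the size of the graph, so classes of PCs are compared by the size they need to encode the same function.

A PC must have non-negative outputs. *Monotonic* PCs ensure this by using only non-negative parameters. *Squared* PCs allow arbitrary real parameters and square the output (Loconte et al. 2024). Each class can be exponentially smaller than the other (Loconte et al. 2024; Loconte, Mengel, and Vergari 2025; Wang and Van den Broeck 2025). Loconte, Mengel, and Vergari (2025), henceforth LMV, introduced *sums of compatible squares* (SOCS) and proved that they can be exponentially smaller than both classes at once.

That separation compares many squares with one. It does not cover a sum of two squares, and hence does not cover a squared PC with complex parameters. *Is there a number of squares beyond which further squares save at most a polynomial factor?* We show that no constant, and no polynomial in the number of variables, has this property.

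**Our contributions** are compared with the earlier separations in Table 1. We separate $k+1$ squares from both $k$ squares and structured monotonic PCs (Section 3). The lower bounds come from a reduction from matrices to polynomials that preserves the number of squares (Section 4). We then apply them to hypercomplex circuits and Born machines (Section 5), and discuss when squares can be removed (Section 6).

| Result | Squares used | Size | Squares ruled out | Lower bound |
|---|---|---|---|---|
| LMV, Theorem 2 | $\Theta(d)$ | $O(d^3)$ | $1$ | $2^{\Omega(\sqrt d)}$ |
| LMV, alternative construction | $\Theta(d)$ | $O(d^7)$ | $1$ | $2^{\Omega(d)}$ |
| Theorem 1 | $k+1$ | $(k+1)^{O(1)}d$ | $k$ | $2^{\Omega(d/\log^7(k+1))}$ |
| Theorem 2 (fixed $k$) | $k+1$ | $O(d)$ | $k$, even incompatible and approximate | $2^{\Omega(d)}$ |

*Table 1: Separations over $d$ Boolean variables. Every lower bound also holds for structured monotonic PCs.*

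## 2 From One Square to Sums of Squares

Logarithms are in base 2. We write $|v|$ for the Euclidean norm of a vector. A *form* is a real homogeneous polynomial, and $\|p\|$ is the sum of the absolute values of the coefficients of a form $p$.

**Definition 1 (Circuit).** A circuit is a directed acyclic graph of input, sum and product units with one output. An input unit computes a real function of one variable. A sum unit computes a real linear combination of its inputs, and a product unit multiplies its two inputs. The *scope* of a unit is the set of variables below it. The size $|c|$ of a circuit $c$ is its number of edges. It is *monotonic* if all weights and input functions are non-negative.

**Definition 2 (Structure and compatibility).** A *vtree* is a rooted binary tree whose leaves are the variables. We identify each node with the set of leaves below it. A circuit *respects* a vtree if every scope is a node, the inputs of each sum unit have equal scopes, and each product unit splits its scope into the two children of that node. A circuit is *structured* if it respects some vtree. Circuits are *compatible* if they respect a common vtree.

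**Definition 3 (Sums of $k$ squares).** The class $\Sigma_k^2$ consists of the SOCS PCs $c_1^2+\dots+c_k^2$, where $c_1,\dots,c_k$ are compatible circuits.

Our upper bounds count edges after the squares have been multiplied out into structured circuits. Our lower bounds apply already to $\sum_i|c_i|$, the size before squaring. The result we strengthen is the following.

**Theorem 0 (LMV).** *Some functions of $d$ Boolean variables have SOCS PCs of size $O(d^3)$, but require size $2^{\Omega(\sqrt d)}$ both as structured monotonic PCs and in $\Sigma_1^2$. A second family has SOCS PCs of size $O(d^7)$ and requires size $2^{\Omega(d)}$ in both classes.*

Wang and Van den Broeck (2025) also prove a $2^{\Omega(d)}$ bound against one real square. Gonçalves and Zuidberg Dos Mártires (2026) separate a broader non-monotonic class, positive unital circuits, from monotonic PCs with and without structure. These results give no separation between $\Sigma_k^2$ and $\Sigma_{k+1}^2$ for $k\ge2$.

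## 3 A Limitation of Any Given Number of Squares

Our main result replaces the single square of Theorem 0 by $k$ squares, and uses just one more square for the upper bound.

**Theorem 1.** *There is an absolute constant $\kappa$ with the following property. For all $k\ge1$ and $d\ge\kappa\log^9(k+1)$, an explicit non-negative function $F$ of $d$ Boolean variables is computed by a PC in $\Sigma_{k+1}^2$ of size $(k+1)^{O(1)}d$, whereas (i) every structured monotonic PC computing $F$, and (ii) every PC in $\Sigma_k^2$ computing $F$, has size*
$$2^{\Omega(d/\log^7(k+1))}.$$
*All implied constants are absolute.*

For fixed $k$ the exponent is optimal up to a constant, since every non-negative function is the square of a structured circuit of size $2^{O(d)}$. For $k$ polynomial in $d$, the theorem separates polynomial size from $2^{\Omega(d/\log^7d)}$.

The proof is in Appendix B.4. The separating function reads its input as the binary digits of a system of affine equations and a candidate solution. It then evaluates a form at the residual.

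**Definition 4 (Residual function).** Let $p$ be a form in $m$ variables, and let $n\ge1$. Take $J=mn+n+2m$ real registers, arranged as $x\in\mathbb R^n$, $y,z\in\mathbb R^m$ and $W\in\mathbb R^{m\times n}$. Write $a=(x,y)$, $b=(W,z)$, and
$$t(a,b)=y+\frac{Wx}{4n}-z. \tag{1}$$
Let $w=\lceil\log(J+1)\rceil$. Divide $d$ Boolean variables into $N=\lfloor d/(w+1)\rfloor$ blocks, ignoring any left over. Each block consists of a $w$-bit address followed by a data bit $X$.

Start with all registers at zero and read the blocks in order. An address $j\in\{1,\dots,J\}$ replaces the value $v$ of register $j$ by $(v+X)/2$. Other addresses do nothing. The function $\mathsf{RES}_{p,n}$ is $p(t(a,b))$ at the final register values.

As in LMV's sum function, auxiliary variables let us adapt the hard matrix to any vtree. If $p$ is a sum of $k+1$ squares, so is $\mathsf{RES}_{p,n}$. For Theorem 1 we sum the squares of $k+1$ monomials whose exponent vectors have distinct pairwise sums. This is a known way to force the number of squares in a polynomial identity (Choi, Lam, and Reznick 2002).

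**Do approximation or incompatibility help?** A sum of squared PCs can be marginalized even if each summand has its own vtree. For fixed $k$, the separation survives this freedom, and it survives approximation too. Say that $c$ *approximates $F$ within factor $\rho$* if $F\le\lambda c\le\rho F$ everywhere, for some constant $\lambda>0$.

**Theorem 2.** *Fix $k\ge1$ and $\rho\ge1$. There is a family of functions $F$ of $d$ Boolean variables, computed by PCs in $\Sigma_{k+1}^2$ of size $O(d)$, for which approximation within factor $\rho$ requires size $2^{\Omega(d)}$ for both (i) structured monotonic PCs, and (ii) sums of $k$ squares of structured circuits, whether compatible or not.*

Here $p(\tau)=\tau_1^2+\dots+\tau_{k+1}^2$, and $n$ is a constant depending on $k$ and $\rho$. Appendix B.5 gives the proof.

## 4 From Low-Rank Matrices to Polynomials

The earlier bounds against one square use the linear independence of square roots of primes (Fawzi et al. 2015; Lee and Wei 2014). This obstruction disappears for sums of squares, as every positive rational is a sum of four rational squares. Zero patterns cannot distinguish one square from many, because a generic linear combination of the $c_i$ has the same zeros as $\sum_i c_i^2$ (compare Lee and Theis 2012). Lower bounds on positive semidefinite rank (Lee, Raghavendra, and Steurer 2015; Pelleriti and Pokutta 2026) do not apply either, since our matrices have small positive semidefinite rank by construction.

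We therefore prove a reduction that keeps track of the number of squares. The *$L$-bit grid* consists of the pairs $(a,b)$ whose coordinates are multiples of $2^{-L}$ in $[0,1)$. We view functions on it as matrices with rows $a$ and columns $b$. The *non-negative rank* of a matrix is the least number of non-negative rank-one matrices summing to it.

**Theorem 3.** *Let $p$ be a non-negative form of degree $2D\ge2$ in $m$ variables. Let $\mathcal T\subset\mathbb Z^m$ be finite and nonempty, let $q\ge1$ be an integer, and let $0\le\varepsilon<1$. Put $n=4000qD^3$. Suppose the integers $R,L$ satisfy*
$$R\ge R_0:=\max\Big\{16n^2,\ 4^{m+1},\ |\mathcal T|,\ \max_{\tau\in\mathcal T}\|\tau\|_1,\ 4^{D+1}D\|p\|\Big\},\qquad L\ge500qD^2\log R.$$
*Let $M$ be a matrix on the $L$-bit grid with $|M(a,b)-p(t(a,b))|\le\varepsilon\,p(t(a,b))$ everywhere.*

*(i) If $M$ has non-negative rank at most $R$, then $(1-\varepsilon)p(\tau)\le1/R$ for all $\tau\in\mathcal T$.*

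*(ii) If $M(a,b)=\sum_{i=1}^kC_i(a,b)^2$ for real matrices with $\sum_i\operatorname{rank}C_i\le R$, then there are forms $G_1,\dots,G_k$ of degree $D$ such that*
$$\Big|\sum_{i=1}^kG_i(\tau)^2-p(\tau)\Big|\le(2|\mathcal T|)^{1/(2q)}\Big(\varepsilon p(\tau)+\frac1R\Big)\qquad\text{for all }\tau\in\mathcal T.$$

We prove it in Appendices B.1–B.3. If the $C_i$ were smooth functions, we could take the $G_i$ to be their leading Taylor terms at a point where $t=0$. Local expansions of this kind underlie the obstructions to semidefinite representability of Scheiderer (2018) and Fawzi (2021). Our factors, however, are arbitrary functions on a finite grid.

To obtain smoothness, we average over the columns that nearly annihilate a given row factor. This gives a matrix whose approximate kernel contains that factor. A regularized projector onto this kernel is a bounded rational function of controlled degree. Its derivatives are therefore at most $R^{O(D)}$ at most points, and we expand the projector in place of the factors.

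The averaging relies on the bilinear term $Wx$ in (1). Hatami, Hosseini, and Lovett (2020) used a related mixing property of low-dimensional inner products to bound discrepancy.

## 5 The Hierarchy Separates Many Model Classes

Let $\mathbb A_\omega$ be the Cayley–Dickson algebra of dimension $2^\omega$. Thus $\mathbb A_0,\mathbb A_1,\mathbb A_2$ are the reals, complex numbers and quaternions. A squared PC over $\mathbb A_\omega$ computes the squared modulus of a structured circuit with parameters and input functions in $\mathbb A_\omega$. LMV showed that all these models reduce to SOCS PCs. We show that they are pairwise distinct.

**Corollary 1.** *Fix $\omega\ge0$ and $\rho\ge1$. Some functions of $d$ Boolean variables have squared PCs of size $O(d)$ over $\mathbb A_{\omega+1}$, but require squared PCs of size $2^{\Omega(d)}$ over $\mathbb A_\omega$, even for approximation within factor $\rho$.*

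**Born machines** are squared moduli of matrix-product states (MPSs). Glasser et al. (2019) showed that locally purified states, which include sums of Born machines, are more expressive than Born machines. We obtain a constant-versus-exponential gap on binary variables.

**Corollary 2.** *Fix $\rho\ge1$. There are sums of three real Born machines of constant bond dimension, over $d$ Boolean variables, such that every complex Born machine approximating them within factor $\rho$ has bond dimension $2^{\Omega(d)}$, in every variable order.*

Both corollaries are proved in Appendix B.6.

## 6 When Can Squares Be Removed?

Theorem 2 cannot extend to all the values of $k$ allowed in Theorem 1. Given a SOCS PC, apply the lemma of Johnson and Lindenstrauss (1984) to the at most $2^d$ vectors of values $(c_1,\dots,c_k)$. It gives $O(d)$ linear combinations of the $c_i$ whose squares sum to a factor-two approximation. Thus $O(d)$ squares suffice for approximation at polynomial cost. By Theorem 1, no fixed polynomial number of squares suffices for exact representation.

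**Open Question 1.** Can the lower bound of Theorem 1 be raised to $2^{\Omega(d)}$ when $k$ grows polynomially with $d$?

Our functions are hard for structured monotonic PCs. They therefore do not address LMV's question of whether SOCS PCs efficiently simulate that class.

## 7 Conclusion

The separation between sums of squares and a single square is the first level of an exponential hierarchy in the number of squares. At every fixed level the gap is $O(d)$ versus $2^{\Omega(d)}$, and it persists under constant-factor approximation and without compatibility. In particular, no fixed hypercomplex algebra makes one square as expressive as a general sum of squares.

## A Circuits

### A.1 Residual functions have small circuits

**Lemma A.1.** *If $p$ is a sum of $k+1$ squares of forms of degree $D$, then $\mathsf{RES}_{p,n}$ is a sum of $k+1$ squared real MPSs, in a common variable order, of bond dimension at most $\chi=2(J+1)^{2D+1}$. It has a PC in $\Sigma_{k+1}^2$ of size $O((k+1)\chi^4d)$.*

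*Proof.* Write $p=\sum_ip_i^2$. Each $p_i(t(a,b))$ is a polynomial of degree at most $2D$ in the registers. Let $\mu$ be the vector of all register monomials of degree at most $2D$. It has at most $(J+1)^{2D}$ entries. For a given address and data bit, the register update is affine, so it acts linearly on $\mu$.

While reading the variables, keep the state $e_\sigma\otimes\mu$. Here $e_\sigma$ is the basis vector indexed by the part $\sigma$ of the current address read so far. The state has dimension at most $2^w(J+1)^{2D}\le\chi$. At each position, reading the variable applies a linear map determined by its value. Each $p_i(t(a,b))$ is a linear function of the final state. This gives the MPSs.

Each new state coordinate is a weighted sum of products of an old coordinate with an indicator of the current variable. We obtain compatible circuits with $O(\chi^2)$ edges per variable. Squaring pairs up units of equal scope and gives $O(\chi^4)$ edges per variable. ∎

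### A.2 Small circuits give low-rank matrices

The next lemma combines the standard decomposition of a structured circuit at a vtree node (Pipatsrisawat and Darwiche 2010; LMV) with a shrinking argument in the style of Alon and Maass (1988).

**Lemma A.2.** *Consider $\nu\ge1$ vtrees over the variables of $\mathsf{RES}_{p,n}$, and suppose $L=\lfloor N/(2\cdot3^\nu J)\rfloor\ge1$. One can fix some variables, and identify the assignments of the others with the $L$-bit grid, so that:*

1. *$\mathsf{RES}_{p,n}$ becomes the matrix $p(t(a,b))$.*
2. *Every circuit $c$ respecting one of the vtrees becomes a matrix of rank at most $|c|$. If $c$ is monotonic, the non-negative rank is at most $|c|$.*

*Proof.* Start with disjoint sets $\mathbf Y,\mathbf Z$ of $3^\nu JL$ data bits each, and process the vtrees in turn. Suppose the current sets have size $3S$. Choose a minimal node containing at least $S$ variables of one of the sets. It is a leaf, or each child contains fewer than $S$ variables of each set. So it contains at most $2S$ variables of each set. We can therefore keep $S$ variables of one set inside the node and $S$ variables of the other outside it. At the end $|\mathbf Y|=|\mathbf Z|=JL$, and every vtree has a node containing one set and disjoint from the other.

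Fix the addresses so that each register of $a$ receives $L$ bits from $\mathbf Y$ and each register of $b$ receives $L$ bits from $\mathbf Z$. Give the other blocks address zero, and fix all remaining variables. A register receiving $X_1,\dots,X_L$ ends with value $\sum_jX_j2^{j-L-1}$. This proves the first claim.

For the second, take the separating node of the vtree of $c$. Let $f_1,\dots,f_s$ be the functions of the units with that scope. None of these units is the output, so $s\le|c|$. By induction, every unit whose scope contains the node computes $\sum_jf_jh_j$, where the $h_j$ depend only on variables outside the node. Indeed, sum units preserve this form, and a product unit above the node multiplies it by a function of outside variables. In a monotonic circuit all these functions are non-negative. At the output, each term $f_jh_j$ restricts to a matrix of rank at most one. ∎

## B Proofs

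### B.1 Preliminaries

Throughout B.1–B.3 we assume the hypotheses of Theorem 3. We use $R\ge16n^2$ to absorb numerical constants and factors of $D$ or $q$ into powers of $R$. Set
$$r=R^{-125qD},\qquad\delta=r^{4D}.$$
Then $2^{-L}\le\delta$ and $R^{-n/4}=\delta^{2D}$. Since $\|t\|_\infty\le2$ on the grid, we also have $0\le M\le2\cdot4^D\|p\|\le R$.

**Passing to the continuum.** Let $\mathbb T=\mathbb R/\mathbb Z$, represented by $[0,1)$. Give
$$A=[0,1)^n\times\mathbb T^m,\qquad B=[0,1)^{m\times n}\times\mathbb T^m$$
their uniform probability measures. Extend $M$, and all functions of its rows or columns, by rounding coordinates down to the grid. Expectations are over independent uniform $a\in A$ and $W\in[0,1)^{m\times n}$.

For $a=(x,y)$ and $\sigma\in\mathbb R^m$, write $a+\sigma=(x,y+\sigma\bmod1)$ and
$$b_\sigma=b_\sigma(a,W)=\Big(W,\ y+\frac{Wx}{4n}-\sigma\bmod1\Big).$$
Let $A_0=\{(x,y):y\in[1/4,1/2]^m\}$, so that $\Pr(A_0)=4^{-m}\ge4/R$.

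If $a\in A_0$ and $\|\sigma\|_\infty<1/4$, no reduction modulo 1 occurs in $b_\sigma$, and $t(a,b_\sigma)=\sigma$. Rounding changes each coordinate of $t$ by at most $2\delta$. It follows that, for all $a\in A_0$, all $W$ and all $\tau\in\mathcal T$,
$$M(a,b_{j\delta\tau})\le R^{5D}\delta^{2D}\qquad(0\le j\le D), \tag{2}$$
$$\big|r^{-2D}M(a,b_{r\tau})-p(\tau)\big|\le\varepsilon p(\tau)+r. \tag{3}$$
For (2), the rounded residual has coordinates of magnitude at most $(DR+2)\delta\le R^2\delta$, and $2\|p\|\le R$. For (3), the rounded residual is $r\tau'$ with $\|\tau'-\tau\|_\infty\le2r^3$, and
$$|p(\tau')-p(\tau)|\le2D\|p\|(2R)^{2D-1}\cdot2r^3\le r/2.$$
Since $p(\tau)\le\|p\|R^{2D}$, both $p(\tau)$ and $r^{-2D}M(a,b_{r\tau})$ in (3) are at most $R^{3D}$.

**Averaging over columns.** For a bounded measurable function $h$ from $B$ to a Euclidean space, define
$$(Th)(a)=\mathbb E_W\,h(b_0(a,W)).$$
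Then $\mathbb E_W\,h(b_\sigma(a,W))=(Th)(a-\sigma)$. Let $\Pi$ truncate the Fourier series in $y$ to the frequencies $\xi\in\mathbb Z^m$ with $\|\xi\|_\infty\le R$. It commutes with shifts in $y$. We write $\|\cdot\|_2$ for the $L^2$ norm, using the Frobenius norm on matrices.

**Lemma B.1.** *For every such $h$ and every $\sigma\in\mathbb R^m$,*

*(a) $\|Th-\Pi Th\|_2\le\delta^{2D}\|h\|_2$;*

*(b) $\|(Th)(\cdot-\sigma)-Th\|_2\le R\|\sigma\|_1\|h\|_2$.*

*Proof.* Taking Fourier coefficients in $y$ and in $z$ gives
$$\widehat{Th}(x,\xi)=\mathbb E_W\Big[\hat h(W,\xi)\exp\big(2\pi\mathrm i\,\xi^\top Wx/(4n)\big)\Big].$$
For $\xi\ne0$, choose $j$ with $|\xi_j|=\|\xi\|_\infty$, and fix all rows of $W$ except row $j$. Up to a factor of modulus one, the integral over row $j$ is the Fourier transform of a function supported on $[0,1)^n$, evaluated at $-\xi_jx/(4n)$. Apply Plancherel's theorem on $\mathbb R^n$ with this change of variables, and Jensen's inequality over the other rows. We get
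$$\|\widehat{Th}(\cdot,\xi)\|_2\le\min\big\{1,(4n/\|\xi\|_\infty)^{n/2}\big\}\,\|\hat h(\cdot,\xi)\|_2,$$
where the bound 1 follows from Jensen's inequality alone.

For $\|\xi\|_\infty>R$ the factor is at most $R^{-n/4}=\delta^{2D}$, because $4n\le\sqrt R$. Parseval's identity gives (a).

The factor is always at most $4n/\|\xi\|_\infty$. The difference in (b) multiplies the coefficient at $\xi$ by a number of modulus at most $2\pi\|\xi\|_\infty\|\sigma\|_1$. Since $8\pi n\le R$, Parseval's identity gives (b). ∎

**Bounded rational functions.** The next lemma uses the finite-difference argument familiar from sublevel set estimates (see Carbery, Christ, and Wright 1999).

**Lemma B.2.** *Let $f=f_1/f_2$, where $f_1,f_2$ are real trigonometric polynomials on $\mathbb T$ of degree at most $\Delta$. Suppose $f_2>0$ and $|f|\le1$. For $j\ge1$ and $r\le\ell<1$, the set of $\lambda\in\mathbb T$ with*
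$$\max_{[\lambda-r,\lambda]}|f^{(j)}|>(2j/\ell)^j$$
*has measure at most $8(j+1)\Delta\ell$.*

*Proof.* Put $\theta=(2j/\ell)^j$. The open set $\{|f^{(j)}|>\theta\}$ contains no closed interval of length $\ell$. On such an interval, the $j$th difference of $f$ with step $\ell/j$ would equal $(\ell/j)^jf^{(j)}(\zeta)$ for some $\zeta$ in the interval. Its magnitude would exceed $2^j$, contradicting $|f|\le1$.

Write $f^{(j)}=f_3/f_2^{j+1}$, where $f_3$ has degree at most $(j+1)\Delta$. If the open set is nonempty, the endpoints of its arcs are zeros of the nonzero trigonometric polynomial $f_3^2-\theta^2f_2^{2j+2}$. There are thus at most $4(j+1)\Delta$ arcs. Extending each by $r\le\ell$ proves the bound. ∎

### B.2 Low-rank sums of squares yield polynomial sums of squares

*Proof of Theorem 3(ii).* Write $C(a,b)=(C_1(a,b),\dots,C_k(a,b))^\top$, so that $M=|C|^2$.

**Normalizing the factors.** The rows of the concatenated matrix $[C_1\ \cdots\ C_k]$ span a space of dimension $s\le R$. Choose $s$ rows $a_1,\dots,a_s$ spanning a parallelepiped of maximum volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Hence
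$$C(a,b)=V(b)u(a),\qquad|u(a)|^2\le R,\qquad\|V(b)\|_F\le R, \tag{4}$$
where column $j$ of the $k\times s$ matrix $V(b)$ is $C(a_j,b)$. If $C=0$, take $s=1$ and $u=V=0$ instead.

**Constructing a regularized projector.** Define the positive semidefinite matrix
$$Q(a)=\sum_{\tau\in\mathcal T}\sum_{j=1}^D\mathbb E_W\big[V(b_{j\delta\tau})^\top V(b_{j\delta\tau})\big].$$
It is a sum of at most $R^2$ shifts of $T(V^\top V)$. Put $\tilde Q=\Pi Q$, which is real symmetric, and $\psi(a)=\|Q(a)-\tilde Q(a)\|_F$. Lemma B.1(a), (4) and (2) give
$$\mathbb E\psi\le R^4\delta^{2D},\qquad u(a)^\top Q(a)u(a)\le R^{7D}\delta^{2D}\quad(a\in A_0). \tag{5}$$
Let $\eta=\delta^{2D-1}$ and
$$P(a)=\big(I+\eta^{-2}\tilde Q(a)^2\big)^{-1}.$$
This matrix is smooth in $y$ and satisfies $0\preceq P\preceq I$.

Every eigenvalue $\theta$ of $\tilde Q$ is at least $-\psi$. The corresponding eigenvalue of $(I-P)^2$ is at most
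$$\frac{\theta^2}{\eta^2+\theta^2}\le\frac{|\theta|}{2\eta}\le\frac{\theta+2\psi}{2\eta}.$$
Thus $|u-Pu|^2\le(u^\top Qu+3R\psi)/(2\eta)$, and (5) yields
$$\mathbb E\big[1_{A_0}|u-Pu|^2\big]\le R^{7D}\delta. \tag{6}$$
Also $P\tilde QP\preceq\eta I$, so $\mathbb E\operatorname{tr}(PQP)\le R(\eta+\mathbb E\psi)\le2R\eta$. By the definition of $Q$,
$$\mathbb E\,\|V(b_{j\delta\tau}(a,W))P(a)\|_F^2\le2R\eta\qquad(\tau\in\mathcal T,\ 1\le j\le D). \tag{7}$$

**Bounding its derivatives.** For $a\in A$ and $\tau\in\mathcal T$, the entries of $\lambda\mapsto\tilde Q(a+\lambda\tau)$ are trigonometric polynomials on $\mathbb T$ of degree at most $R^2$. By the adjugate formula, each entry of $\lambda\mapsto P(a+\lambda\tau)$ satisfies the hypotheses of Lemma B.2 with $\Delta=2R^3$.

Apply that lemma with $\ell=R^{-9}$ and $j\in\{D,D+1\}$. Its threshold is at most $R^{10(D+1)}\le R^{20D}$, and its exceptional set has measure at most $R^{-5}$. Shifts preserve the measure on $A$. Averaging over $a$ therefore shows that the corresponding exceptional subset of $A$ also has measure at most $R^{-5}$.

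There are at most $2R^3$ choices of an entry, $j$ and $\tau$. Remove all their exceptional sets from $A_0$. We are left with a set $A_1$ satisfying $\Pr(A_1)\ge4/R-2/R^2\ge1/R$ and
$$\big\|(\tau\cdot\nabla_y)^jP(a-\lambda\tau)\big\|_F\le R^{21D} \tag{8}$$
for all $a\in A_1$, $\tau\in\mathcal T$, $\lambda\in[0,r]$ and $j\in\{D,D+1\}$.

For $a\in A_1$ and $\tau\in\mathbb R^m$, define
$$U_a(\tau)=\frac1{D!}\big[(\tau\cdot\nabla_y)^DP(a)\big]u(a).$$
Its coordinates are forms of degree $D$ in $\tau$, and $|U_a(\tau)|\le R^{22D}$ for $\tau\in\mathcal T$.

**Extracting the leading term.** We claim that, for every $\tau\in\mathcal T$,
$$\mathbb E\Big[1_{A_1}\big|r^{-D}C(a,b_{r\tau})-V(b_{r\tau})U_a(\tau)\big|\Big]\le R^{24D}r. \tag{9}$$
Given $a\in A_1$ and $W$, put $b=b_{r\tau}(a,W)$ and
$$f(\lambda)=V(b)\,P(a+(\lambda-r)\tau)\,u(a),\qquad0\le\lambda\le r.$$
Only $P$ varies with $\lambda$. Hence $f^{(D)}(r)/D!=V(b)U_a(\tau)$. By (4) and (8), both $|f^{(D)}|$ and $|f^{(D+1)}|$ are at most $R^{23D}$ on $[0,r]$.

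For $1\le j\le D$, let $a'=a+(j\delta-r)\tau$. Then $b=b_{j\delta\tau}(a',W)$, and $a\mapsto a'$ preserves measure. So (4), (7) and Cauchy–Schwarz imply
$$\mathbb E\big[1_{A_1}|f(j\delta)|\big]\le2R\delta^{D-1/2}. \tag{10}$$

Let $\varphi=\langle v,f\rangle$ for any unit vector $v\in\mathbb R^k$. Lagrange interpolation at $\delta,2\delta,\dots,D\delta$ gives, for some $\zeta\in[0,r]$,
$$\varphi(r)=\sum_{j=1}^D\varphi(j\delta)\prod_{i\ne j}\frac{r-i\delta}{(j-i)\delta}+\frac{\varphi^{(D)}(\zeta)}{D!}\prod_{j=1}^D(r-j\delta).$$
The interpolation coefficients have magnitude at most $(r/\delta)^{D-1}$. Moreover, $\prod_j(1-j\delta/r)\in[1-r,1]$, and $|\varphi^{(D)}(\zeta)-\varphi^{(D)}(r)|\le R^{23D}r$. Dividing by $r^D$ and maximizing over $v$ gives
$$\big|r^{-D}f(r)-V(b)U_a(\tau)\big|\le r^{-1}\delta^{1-D}\sum_{j=1}^D|f(j\delta)|+2R^{23D}r.$$
By (10), the first term on the right contributes at most $2DR\sqrt\delta/r\le R^2r$ to the expectation over $A_1$.

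Finally, $C(a,b)-f(r)=V(b)(u(a)-P(a)u(a))$. By (6),
$$r^{-D}\,\mathbb E\big[1_{A_1}|C(a,b)-f(r)|\big]\le r^{-D}R^{1+7D/2}\sqrt\delta\le R^{5D}r.$$
Adding the three errors proves (9).

**Removing the dependence of the column on $\tau$.** The vector $V(b_{r\tau})U_a(\tau)$ is not yet polynomial in $\tau$, because the column $b_{r\tau}$ moves. We remove this dependence on average. For $\tau\in\mathcal T$ and $v\in\mathbb R^k$, let
$$\Phi_\tau(v)=\left(\frac{|v|^2-p(\tau)}{\varepsilon p(\tau)+1/R}\right)^{2q}.$$
By (3), $\Phi_\tau(r^{-D}C(a,b_{r\tau}))\le1$ for $a\in A_1$.

Both vectors compared in (9) lie in the ball of radius $R^{23D}$. On this ball the fraction in $\Phi_\tau$ and its gradient have magnitude at most $R^{47D}$. So $\Phi_\tau$ is Lipschitz there with constant $2qR^{94qD}\le R^{95qD}$. Therefore
$$\mathbb E\big[1_{A_1}\Phi_\tau(V(b_{r\tau})U_a(\tau))\big]\le\Pr(A_1)+R^{119qD}r. \tag{11}$$

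For fixed $\tau$, define
$$g(a)=\frac{\big(U_a(\tau)U_a(\tau)^\top,\,-p(\tau)\big)}{\varepsilon p(\tau)+1/R}\quad(a\in A_1),\qquad h(b)=\big(V(b)^\top V(b),\,1\big),$$
and set $g=0$ outside $A_1$. Then
$$1_{A_1}(a)\,\Phi_\tau(V(b)U_a(\tau))=\big\langle g(a)^{\otimes2q},h(b)^{\otimes2q}\big\rangle,$$
with $\sup|g|\cdot\sup|h|\le2R^{44D+1}\cdot2R^2\le R^{48D}$. Consequently, for every $\sigma$,
$$\mathbb E\big[1_{A_1}\Phi_\tau(V(b_\sigma)U_a(\tau))\big]=\mathbb E_a\big\langle g(a)^{\otimes2q},\,T(h^{\otimes2q})(a-\sigma)\big\rangle.$$
By Lemma B.1(b) and Cauchy–Schwarz, the values at $\sigma=r\tau$ and $\sigma=0$ differ by at most $R^2r\cdot R^{96qD}\le R^{98qD}r$. Together with (11) and $r=R^{-125qD}$, this gives
$$\mathbb E\big[1_{A_1}\Phi_\tau(V(b_0)U_a(\tau))\big]\le\Pr(A_1)+1/R\le2\Pr(A_1).$$

Sum over $\tau\in\mathcal T$. Some pair $(a,W)$ with $a\in A_1$ then satisfies
$$\sum_{\tau\in\mathcal T}\Phi_\tau(G(\tau))\le2|\mathcal T|,\qquad\text{where }G(\tau)=V(b_0(a,W))\,U_a(\tau).$$
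The matrix $V(b_0(a,W))$ has $k$ rows and does not depend on $\tau$. Thus $G$ consists of $k$ forms of degree $D$. Each summand is non-negative and hence at most $2|\mathcal T|$. Taking $2q$-th roots proves the claim. ∎

### B.3 Non-negative factorizations force the form to be small

*Proof of Theorem 3(i).* Write $M(a,b)=\sum_ig_i(a)h_i(b)$ with at most $R$ nonzero terms and non-negative factors. Rescale so that $\max g_i=1$. Then $h_i\le R$.

Put $Q_i=Th_i$, $\tilde Q_i=\Pi Q_i$, $\psi=\sum_i|Q_i-\tilde Q_i|$, and $\eta=\delta^D$. Lemma B.1(a) gives $\mathbb E\psi\le R^2\delta^{2D}$.

Fix $\tau\in\mathcal T$. Remove from $A_0$ the points with $\psi(a)>\eta$ or $\psi(a-r\tau)>\eta$. By Markov's inequality, they have measure at most $2R^2\eta$. Remove also the points for which some $i$ satisfies
$$\tilde Q_i(a)\le2\eta<\tilde Q_i(a-r\tau).$$
Along a closed line in direction $\tau$, the function $\tilde Q_i-2\eta$ is a trigonometric polynomial of degree at most $R^2$. The displayed event requires it to be nonzero and to have a zero in the preceding parameter interval of length $r$. Thus the event has measure at most $2R^2r$ for each $i$.

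Since $2R^2\eta+2R^3r<\Pr(A_0)$, some point $a\in A_0$ remains. For each $i$ there are two cases.

- If $\tilde Q_i(a)\le2\eta$, then $Q_i(a-r\tau)\le3\eta$.
- If $\tilde Q_i(a)>2\eta$, then $Q_i(a)\ge\eta$. By (2), $g_i(a)Q_i(a)\le\mathbb E_WM(a,b_0)\le R^{5D}\eta^2$. Hence $g_i(a)\le R^{5D}\eta$.

As $g_i\le1$ and $Q_i\le R$, both cases give $g_i(a)Q_i(a-r\tau)\le R^{5D+1}\eta$. Summing over $i$ and using (3),
$$(1-\varepsilon)p(\tau)-r\le r^{-2D}\,\mathbb E_WM(a,b_{r\tau})\le R^{7D}r^{4D^2-2D}\le r.$$
Since $2r\le1/R$, the proof is complete. ∎

### B.4 One more square can be exponentially more expressive

We need a form that stays quantitatively far from all sums of $k$ squares.

**The separating form.** Let $g\ge2$ be the least integer with $g^g\ge k+1$. Then $g^g\le(k+1)^3$. This is immediate for $g=2$, and for $g\ge3$ it follows from $g^g\le(g-1)^{3(g-1)}$.

Choose a prime $\ell$ with $g<\ell\le2g$. It is odd. Choose distinct elements $v_0,\dots,v_k$ of the field of order $\ell^g$, and identify this field with $\mathbb F_\ell^g$ by a basis. Put $D=2g$ and $m=2g\ell$. Let $\alpha_i\in\{0,1\}^m$ be the concatenation of the one-hot encodings of the $2g$ coordinates of $(v_i,v_i^2)$. Each $\alpha_i$ has exactly $D$ ones, and
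$$D\le m\le D^2,\qquad D\log D=O(\log(k+1)). \tag{12}$$

The vector $\alpha_i+\alpha_j$ determines $v_i+v_j$ and $v_i^2+v_j^2$. In odd characteristic these determine the unordered pair $\{i,j\}$, including when $i=j$. This is the classical parabola construction of a Sidon set (compare Erdős and Turán 1941). Define
$$p(\tau)=\sum_{i=0}^k(\tau^{\alpha_i})^2,\qquad K=(m+1)^{4D},\qquad\mathcal T_e=\Big\{\tau\in\mathbb Z_{\ge0}^m:\sum_i\tau_i=e\Big\}.$$
Note that $k+1\le m^D\le K$ and $|\mathcal T_e|\le m^e$.

**Lemma B.3.** *For every $k$-tuple $G$ of forms of degree $D$,*
$$\max_{\tau\in\mathcal T_{2D}}\big||G(\tau)|^2-p(\tau)\big|>K^{-11}.$$

*Proof.* For $e\ge1$ and $\beta\in\mathcal T_e$, consider the form of degree $e$
$$\prod_{i=1}^m\prod_{j=0}^{\beta_i-1}\frac{\tau_i-(j/e)(\tau_1+\dots+\tau_m)}{\beta_i-j}.$$
It equals 1 at $\beta$ and 0 at the other points of $\mathcal T_e$. Its coefficient norm is at most $(m+1)^e$. By a dimension count, these forms are a basis of the forms of degree $e$. Hence every form $h$ of degree $e$ satisfies
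$$\|h\|\le(m+1)^{2e}\max_{\mathcal T_e}|h|. \tag{13}$$
For $e=D$, homogeneity and $D\le m$ give
$$\|h\|\le K\max_{[0,1]^m}|h|. \tag{14}$$

Suppose the lemma fails. By (13), $\big\||G|^2-p\big\|\le K^{-10}$. In particular $|G|^2\le p+K^{-10}$ on $[0,1]^m$.

Write $G=\sum_{\beta\in\mathcal T_D}\gamma_\beta\tau^\beta$ with $\gamma_\beta\in\mathbb R^k$. Fix $\beta$, and set all variables outside its support to zero. This leaves the coefficient $\gamma_\beta$ unchanged. The support of $\beta$ contains that of $\alpha_i$ only if $\beta=\alpha_i$. So the restriction of $p$ is zero if $\beta$ is none of the $\alpha_i$, and is at most 1 on the cube otherwise. Apply (14) to the restriction of $\langle v,G\rangle$ for unit vectors $v$. We obtain
$$|\gamma_\beta|\le K^{-4}\quad(\beta\notin\{\alpha_0,\dots,\alpha_k\}),\qquad|\gamma_{\alpha_i}|\le2K.$$

Now compare the coefficients of $\tau^{\alpha_i+\alpha_j}$. In $p$ this coefficient is $1_{i=j}$, because the pairwise sums are distinct. For the same reason, in $|G|^2$ it is $(2-1_{i=j})\langle\gamma_{\alpha_i},\gamma_{\alpha_j}\rangle$ plus terms that each involve an exponent outside $\{\alpha_0,\dots,\alpha_k\}$. There are at most $K$ such terms, each of magnitude at most $2K^{-3}$. Therefore
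$$\big|\langle\gamma_{\alpha_i},\gamma_{\alpha_j}\rangle-1_{i=j}\big|\le K^{-10}+2K^{-2}<\frac1{k+1}.$$
The Gram matrix of these $k+1$ vectors is at operator distance less than 1 from the identity, so it is nonsingular. This is impossible for vectors in $\mathbb R^k$. ∎

*Proof of Theorem 1.* Take the form $p$ above, $n=4000D^3$, and $F=\mathsf{RES}_{p,n}$.

**Upper bound.** We have $J=O(D^5)$. By (12), $(J+1)^{2D+1}=(k+1)^{O(1)}$. Lemma A.1 gives a PC in $\Sigma_{k+1}^2$ of size $(k+1)^{O(1)}d$.

**Lower bounds.** Use Theorem 3 with $q=1$, $\varepsilon=0$ and $\mathcal T=\mathcal T_{2D}$. Let $R_1=\max\{R_0,K^{12}\}$. By (12), $\log R_1=O(\log^2(k+1))$.

Put $L=\lfloor N/(6J)\rfloor$. For sufficiently large $\kappa$, the assumption on $d$ ensures $L=\Omega(d/(D^5\log D))$. Again by (12), there is an absolute constant $c_0>0$, independent of $\kappa$, with
$$\frac L{500D^2}\ge\frac{c_0d}{\log^7(k+1)}\ge c_0\kappa\log^2(k+1).$$
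Choose $\kappa$ so that the last expression exceeds $\log R_1$ for all $k$.

Suppose $F$ has a structured monotonic PC of size $s$, or a representation in $\Sigma_k^2$ with $\sum_i|c_i|=s$. Let $R=\max\{s,R_1\}$. By Lemma A.2 with $\nu=1$, the matrix $p(t(a,b))$ satisfies the rank hypothesis of part (i) or part (ii) of Theorem 3, respectively.

Assume $L\ge500D^2\log R$. Part (i) would give $p\le1/R$ on $\mathcal T$, although $p(2\alpha_0)\ge1$. Part (ii) would give $k$ forms with error at most $\sqrt{2|\mathcal T|}/R\le K^{-11}$ on $\mathcal T$, contradicting Lemma B.3.

Hence $\log R>L/(500D^2)>\log R_1$. It follows that $R=s$, and so $\log s>c_0d/\log^7(k+1)$. ∎

### B.5 The separation survives approximation and incompatibility

*Proof of Theorem 2.* Let $m=k+1$, $D=1$, $p(\tau)=|\tau|^2$, and $\varepsilon=(\rho-1)/(\rho+1)$. Choose $\varepsilon'$ and $\zeta>0$ with $\varepsilon<\varepsilon'<1-2\zeta$. Choose a finite set $\mathcal T$ of nonzero integer vectors whose normalizations are $\zeta$-dense in the unit sphere.

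Next choose $q$ with $(2|\mathcal T|)^{1/(2q)}\varepsilon<\varepsilon'$, and put $n=4000q$. Finally choose an integer $R_1\ge R_0$ with
$$(2|\mathcal T|)^{1/(2q)}(\varepsilon+1/R_1)\le\varepsilon'. \tag{15}$$
These choices depend only on $k$ and $\rho$. By Lemma A.1, $F=\mathsf{RES}_{p,n}$ has a PC in $\Sigma_{k+1}^2$ of size $O(d)$.

Suppose a model of size $s$, of either kind in the theorem, approximates $F$ within factor $\rho$. A positive multiple of its output then differs from $F$ by at most $\varepsilon F$ everywhere. This rescaling does not affect ranks.

The model uses at most $k$ vtrees. Apply Lemma A.2 with $\nu=k$, repeating vtrees if necessary. It gives $L=\Omega(d)$. Let $R=\max\{s,R_1\}$ and assume $L\ge500q\log R$, so that Theorem 3 applies. Note that $p\ge1$ on $\mathcal T$.

In the monotonic case we get $1-\varepsilon\le1/R$, which contradicts (15).

In the other case we get $k$ linear forms, that is, a $k\times(k+1)$ matrix $G$. Put $S=G^\top G-I$. By (15), $|\tau^\top S\tau|\le\varepsilon'|\tau|^2$ on $\mathcal T$. Approximating a unit eigenvector of $S$ by a normalized point of $\mathcal T$ gives
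$$\|S\|_{\mathrm{op}}\le\varepsilon'+2\zeta\|S\|_{\mathrm{op}}.$$
Thus $\|S\|_{\mathrm{op}}<1$, and $G^\top G$ is nonsingular. This contradicts $\operatorname{rank}G\le k$.

Therefore $\log R>L/(500q)=\Omega(d)$. Since $R_1$ is constant, $s=2^{\Omega(d)}$. ∎

### B.6 Separating hypercomplex circuits and Born machines

*Proof of Corollary 1.* We use the following fact, established by LMV in the proof of their Theorem 3. For fixed $\omega$, a structured circuit $c$ over $\mathbb A_\omega$ can be written as $\sum_{i=1}^{2^\omega}e_ic_i$. Here the $e_i$ are the standard basis elements, and the $c_i$ are compatible real circuits of size polynomial in $|c|$. The squared modulus of $c$ is $\sum_ic_i^2$.

The lower bound now follows from Theorem 2 with $k=2^\omega$. For the upper bound, the function in that theorem is a sum of $2^\omega+1\le2^{\omega+1}$ squared real MPSs of constant bond dimension. Add these MPSs with distinct standard basis elements of $\mathbb A_{\omega+1}$ as weights. The result is a structured circuit with a constant number of units per scope, whose squared modulus is the function. ∎

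*Proof of Corollary 2.* Take the function of Theorem 2 with $k=2$. By Lemma A.1, it is a sum of three real Born machines of constant bond dimension.

The real and imaginary parts of a complex MPS of bond dimension $\chi$ are real MPSs of bond dimension at most $2\chi$. So a complex Born machine, in any variable order, is a sum of two squares of structured circuits of size $O(\chi^2d)$. Theorem 2 gives $\chi^2d=2^{\Omega(d)}$, and hence $\chi=2^{\Omega(d)}$. ∎
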